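# Silent Feedback in Evasive Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether a decision maker can use feedback in an active hypothesis test while its actions and stopping time reveal nothing about the hypothesis to an eavesdropper who knows the model. We consider finite controlled Markov models with positive kernels, in which every state–action pair separates all $M$ hypotheses. We characterize the optimal first-order cost of such *silent* tests as a limit of linear programs, with an explicit error bound. Silence multiplies the worst-case cost by at most $M$, this factor is sharp, and it is undecidable whether silence is free. We then require secrecy to survive modeling errors. If the test may abstain with vanishing probability, an arbitrarily small increase in first-order cost makes the leakage exponentially small, uniformly over all kernels with entries above a fixed positive level. In contrast, under a common-eigenvector condition, exactly zero leakage over these kernels forces the open-loop cost, which can be larger by an unbounded factor. We illustrate the results with beam tracking.**

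***Index Terms*—Active hypothesis testing, controlled Markov chains, eavesdropper, perfect secrecy, undecidability.**

## INTRODUCTION

A controller that reacts to its measurements also discloses them. A beam that follows a target shows where the target is, and the duration of a test suggests which hypothesis was accepted. An observer of the actions may therefore learn the outcome of an experiment without taking a single measurement. Fixing all actions in advance removes this leakage, but it also removes the benefit of feedback.

The objective of this work is to determine how much of that benefit can be kept. Our starting point is the evasive active hypothesis testing model of Chang and Bloch [1], which has Markov observations and a public action sequence. They exclude leakage through that sequence by assuming that the eavesdropper does not know the legitimate kernels, and they acknowledge that the assumption matters. We ask whether the same protection can be obtained by design. We call a test *silent* if its action sequence, including its length, has the same law under every hypothesis. We study the cost of silence, and whether silence can be guaranteed when the true kernel differs from the modeled ones.

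Without secrecy, the optimal first-order cost is known from the work of Chernoff [2] and, for Markov observations, of Nitinawarat and Veeravalli [3]. The closest work with secrecy is that of Guo and Bloch [4], whose eavesdropper knows all the kernels of a memoryless channel but sees its inputs through noise. They derive an achievable region by masking adaptation with resolvability codes, and they revert to open-loop sensing when masking fails. Evasive policies have also been optimized numerically [5], and covert testing [6] conceals the presence of a test. A second line of work includes private sequential learning [7], which hides the target of a search from an observer of the queries, and least inferable policies [8], which limit what observed transitions reveal about a kernel.

The present work differs in that the actions are seen without noise, the model is public, and the actions must carry no information while still responding to a Markov state. Our main finding is that this is possible, and that its robustness depends on the difference between exponentially small and exactly zero leakage. Several ingredients come from earlier work. The factor-$M$ bound uses replication in the spirit of [7]. The undecidability proof adapts the reduction of Fijalkow, Kiefer, and Shirmohammadi [9] for trace refinement. The robust scheme combines randomized conformal ranks [10] with regeneration ideas from [11], [12]. The robust converse is related to Basu's theorem [13] and to the completeness of transition counts for uncontrolled chains [14], although it uses neither.

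Section I collects notation. Section II presents the model, the results, and an example. Section III contains the proofs, with lemmas proved in the appendices, and Section IV concludes.

## I. Notation

We write $u^n=(u_1,\dots,u_n)$ and $y_0^n=(y_0,\dots,y_n)$. Logarithms are natural. Relative entropy, Chernoff information, and total variation distance are denoted by $D(\cdot\|\cdot)$, $C(\cdot\|\cdot)$, and $\mathrm{TV}$. A *kernel* $p=\{p^u(y|x)\}$ consists of one stochastic matrix $p^u$ on $\mathcal Y$ for each $u\in\mathcal U$, with rows indexed by $x$. The set of kernels whose entries are all at least $\alpha$ is $\mathcal K_\alpha$. The all-one column vector is $\mathbf 1$.

## II. Model and Results

Let $\mathcal U$ and $\mathcal Y$ be finite, and let $\theta\in\Theta=\{0,\dots,M-1\}$, $M\ge2$, have a positive prior $\{\pi_i\}$. Starting from a fixed $y_0$, the decision maker, Alice, chooses $u_k$ and observes $y_k\sim p_\theta^{u_k}(\cdot|y_{k-1})$. Throughout, we assume that all entries of all $p_i$ exceed a fixed $\alpha>0$, and that

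$$d_{ij}(x,u)\triangleq D\big(p_i^u(\cdot|x)\|p_j^u(\cdot|x)\big)>0\quad\text{for all } i\ne j,\ x,\ u .$$

These assumptions appear in [3] and [1], respectively. Action $u$ costs $c(u)>0$, and $c(u^n)\triangleq\sum_kc(u_k)$. The extreme values of these functions are $d_{\min},d_{\max},c_{\min},c_{\max}$.

A test consists of a causal control policy, a stopping time $\tau$, and a decision $\delta$, all of which may use private randomness. Unlike in [1], the stopping rule is part of the design. The test may abstain, as in [15]. The eavesdropper, Eve, knows the test and all kernels, and she observes the word $u^\tau$.

A family of tests indexed by $\bar R\to0$ is *reliable* if, for every $i$,

$$\sum_{j\ne i}\pi_j\mathbb P_j\{\delta=i\}\le\bar R\quad\text{and}\quad\mathbb P_i\{\delta=i\}\to1 .$$

With $L\triangleq\log(1/\bar R)$, its *normalized cost* is $\limsup_{\bar R\to0}\max_i\mathbb E_i[c(u^\tau)]/L$.

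Let $\mathcal L_p$ be the law of $u^\tau$ when the true kernel is $p$. The *nominal* and *uniform leakages* of a test are

$$\Lambda_0\triangleq\max_{i,j}\mathrm{TV}(\mathcal L_{p_i},\mathcal L_{p_j}),\qquad\Lambda\triangleq\sup_{p,p'\in\mathcal K_\alpha}\mathrm{TV}(\mathcal L_p,\mathcal L_{p'}).$$

We consider the infimum of the normalized cost over three classes of reliable families:

- $T_{\rm sil}$ for *silent* tests, which have $\Lambda_0=0$;
- $T(\kappa)$, $0<\kappa\le\infty$, for tests with $\Lambda\le\bar R^\kappa$ when $\bar R$ is small, where $\bar R^\infty=0$;
- $T_{\rm ol}$ for *open-loop* tests, which draw $u^\tau$ before observing anything.

Without secrecy, the optimal first-order cost of non-abstaining tests under hypothesis $i$ is $T_iL$, and one test attains these costs for all $i$ [3, Theorem 5.1]. Here

$$T_i\triangleq\min_\omega\Big\{\sum_{x,u}\omega(x,u)c(u):\ \sum_{x,u}\omega(x,u)d_{ij}(x,u)\ge1\ \ \forall j\ne i\Big\},\tag{1}$$

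where $\omega\ge0$ satisfies $\sum_u\omega(y,u)=\sum_{x,u}\omega(x,u)p_i^u(y|x)$ for all $y$.

### A. The Cost of Silence

A nonnegative measure $\mu$ on trajectories $(y_0^m,u^m)$ is *$p$-causal* if its marginals satisfy

$$\mu(y_0^k,u^k)=\mu(y_0^{k-1},u^k)\,p^{u_k}(y_k|y_{k-1}),\qquad1\le k\le m .$$

The marginal of $y_0$ is unconstrained. Write $\langle\mu,d_{ij}\rangle$ for the integral of $\sum_{k=1}^md_{ij}(y_{k-1},u_k)$ against $\mu$. Define the linear program

$$\begin{aligned}V_m\triangleq\min_{\nu,\{\mu_i\}}\ &\sum_{u^m}\nu(u^m)c(u^m)\\ \text{subject to }\ &\mu_i\text{ is }p_i\text{-causal with action marginal }\nu\quad\forall i,\\&\langle\mu_i,d_{ij}\rangle\ge1\quad\forall i\ne j.\end{aligned}\tag{2}$$

*Theorem 1:* Let $m_0\triangleq d_{\max}/(\alpha d_{\min})$.

a) Every reliable family with $\Lambda_0\to0$ has normalized cost at least $V_m$ for all $m\ge1$. For $m>m_0$, silent tests that never abstain approach the cost $V_m/(1-m_0/m)$. Hence

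$$T_{\rm sil}=\lim_{m\to\infty}V_m=\sup_mV_m .$$

b) We have $\max_iT_i\le T_{\rm sil}\le\sum_iT_i$. For every $M$, there are models in which $T_{\rm sil}/\max_iT_i$ is arbitrarily close to $M$.

To relate this result to the exponent ratio of [1], suppose that Eve also observes finite-valued measurements $z_k\sim q_\theta^{u_k}$. They are conditionally independent of everything else given $(\theta,u_k)$. Let $P_e$ be her smallest Bayes error probability over all detectors based on $(u^\tau,z^\tau)$.

*Corollary 1:* Suppose that $c(u)=C(q_i^u\|q_j^u)\in(0,\infty)$ for some $i\ne j$ and all $u$. For every $\epsilon>0$, some reliable family of silent tests that never abstain satisfies

$$\limsup_{\bar R\to0}\frac{-\log P_e}{L}\le T_{\rm sil}+\epsilon .$$

*Remark 1:* For $M=2$ and this cost, $T_0$ and $T_1$ are the two bounds of [1, Theorem 2]. Their sum therefore bounds the achievable Bayes exponent ratio against an eavesdropper who knows everything about the model. We do not claim that Corollary 1 gives the optimal ratio.

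Although (2) approximates $T_{\rm sil}$ to any accuracy, exact comparisons are impossible in general.

*Theorem 2:* No algorithm decides, given positive rational kernels with $M=2$, $|\mathcal U|=4$, and $c\equiv1$, whether $T_{\rm sil}=\max(T_0,T_1)$.

### B. Silence Under Model Uncertainty

The tests of Theorem 1 rely on exact knowledge of the $p_i$. The next result protects the actions under every kernel in $\mathcal K_\alpha$, however far it is from the modeled ones. Reliability and cost are still evaluated under the $p_i$.

*Theorem 3:* For every $\epsilon>0$, there exist $\kappa>0$ and a reliable family of fixed-length tests, which may abstain, with $\Lambda\le\bar R^\kappa$ and normalized cost at most $T_{\rm sil}+\epsilon$. Consequently,

$$\lim_{\kappa\downarrow0}T(\kappa)=T_{\rm sil}.$$

One might expect that such a small leakage can be canceled at negligible cost. To show that this fails, we introduce the following condition.

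**(E)** For all $i\ne j$ and $u$, the vector $d_{ij}(\cdot,u)$ is a linear combination of common complex right eigenvectors of the matrices $\{p_i^{u'}\}_{u'\in\mathcal U}$.

Condition (E) holds if, for each $i$, these matrices are simultaneously diagonalizable. It also holds if $d_{ij}$ depends on the state only through an uncontrolled Markov component with a diagonalizable transition matrix, such as a reversible fading process.

Fix an action $u_*$, let $\sigma_i$ be the stationary distribution of $p_i^{u_*}$, and put $\bar d_{ij}(u)\triangleq\sum_x\sigma_i(x)d_{ij}(x,u)$. Define

$$\bar T\triangleq\min_{t\ge0}\Big\{\sum_ut(u)c(u):\ \sum_ut(u)\bar d_{ij}(u)\ge1\ \ \forall i\ne j\Big\}.\tag{3}$$

*Theorem 4:* Suppose that $\{p_i\}$ satisfies (E). For every $\epsilon>0$, there exist $\kappa<\infty$ and a neighborhood of $\{p_i\}$ in which every model satisfies

$$\bar T-\epsilon\le T(\kappa)\le T(\infty)\le T_{\rm ol}\le\bar T+\epsilon,$$

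where $\bar T$ is computed at $\{p_i\}$. In particular, the model $\{p_i\}$ itself satisfies

$$\lim_{\kappa\to\infty}T(\kappa)=T(\infty)=T_{\rm ol}=\bar T .$$

*Remark 2:* For memoryless observations, (E) holds and $V_m=\bar T$ for all $m$, so that $T_{\rm sil}=T_{\rm ol}$. The first-order benefit of silent feedback is thus entirely due to memory.

### C. Numerical Example

Consider beam tracking with $M=2$, $c\equiv1$, and an even number $N$ of directions. The observation is $y_k=(s_k,b_k)$. Under hypothesis $i$, the directions $s_k\in\{1,\dots,N\}$ are drawn independently from

$$\rho_i(s)=\frac{1+(-1)^{s+i}t}{N},\qquad0<t<1 .$$

The action is a direction. If $u_k=s_{k-1}$, the bit $b_k$ equals $\theta$ with probability $1-e$, where $0<e<1/2$. Otherwise $b_k$ is uniform. In both cases it is drawn independently of $s_k$. The divergences equal $g+G$ after a hit and $g$ after a miss, where

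$$g=t\log\frac{1+t}{1-t},\qquad G=(1-2e)\log\frac{1-e}{e}.$$

The unconstrained optimal policy, $u_k=s_{k-1}$, discloses the directions and hence $\theta$.

After normalizing a solution of (2), $u_k$ has the same law under both hypotheses. For $k\ge2$, the two miss probabilities therefore sum to at least $\mathrm{TV}(\rho_0,\rho_1)=t$. Maximally coupling $s_{k-1}$ with a uniform action makes both equal to $t/2$ and gives independent uniform actions. This determines $T_{\rm sil}$.

Every function of $s$ with zero mean under $\rho_i$ is annihilated by all $p_i^u$, so (E) holds. Since $\rho_0+\rho_1\equiv2/N$, uniform actions solve (3). We obtain the following costs.

| Requirement | Normalized cost | $N=8$, $t=1/4$, $e=0.01$ |
|---|---|---|
| No secrecy | $1/(g+G)$ | 0.216 |
| $T_{\rm sil}=\lim_{\kappa\downarrow0}T(\kappa)$ | $1/(g+(1-t/2)G)$ | 0.246 |
| $T(\infty)=T_{\rm ol}$ | $1/(g+G/N)$ | 1.448 |

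As $t\to0$, the ratio $T(\infty)/T_{\rm sil}$ tends to $N$. Arbitrarily large gaps also occur on open sets of models. Indeed, under small perturbations $T(\infty)$ changes little by Theorem 4, while the tracking policy keeps the bound $T_{\rm sil}\le T_0+T_1$ near $2/(g+G)$.

## III. Proofs of Main Results

For a run of $n$ steps, define

$$S_{ij}\triangleq\sum_{k=1}^n\log\frac{p_i^{u_k}(y_k|y_{k-1})}{p_j^{u_k}(y_k|y_{k-1})}.$$

For any policy and any history preceding the run, $\mathbb E_j[e^{S_{ij}}]=1$. Hence

$$\mathbb P_j\{S_{ij}\ge r\}\le e^{-r}.\tag{4}$$

### A. Proof of Theorem 1 (Cost of Silence)

We use two lemmas, proved in Appendix A.

*Lemma 1:* Consider a reliable family with normalized cost $T<\infty$. Let $b>0$, let $\bar n\ge bL$ be an integer, and put $\tau'=\min(\tau,\bar n)$. Then, for $i\ne j$,

$$\mathbb E_i\sum_{k\le\tau'}d_{ij}(y_{k-1},u_k)\ge\Big(1-\frac{T}{bc_{\min}}-o(1)\Big)L .$$

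*Lemma 2:* Let $\mu$ be a $p_i$-causal probability measure. There is a policy that, under $p_i$ and from every initial state, generates actions with the same law as under $\mu$ and satisfies

$$\mathbb E_i\sum_kd_{ij}(y_{k-1},u_k)\ge\langle\mu,d_{ij}\rangle-d_{\max}/\alpha\quad\forall j\ne i .$$

**Converse.** Consider a reliable family with normalized cost $T<\infty$ and $\Lambda_0\to0$. Continue with the action $u_*$ after time $\tau$. Fix $b>T/c_{\min}$, take $\bar n=m\lceil bL/m\rceil$, and define

$$\mu_i(\cdot)=\frac1L\sum_{0\le r<\bar n/m}\mathbb P_i\Big\{\tau>rm,\ \big(y_{rm}^{rm+m},u_{rm+1}^{rm+m}\big)=\cdot\Big\}.$$

These measures are $p_i$-causal and have bounded mass. Their action marginals differ entrywise by at most $\bar n\Lambda_0/(mL)=o(1)$, and their costs are at most $T+o(1)$.

Pass to a convergent subsequence. By Lemma 1, the limits become feasible in (2) after division by $1-T/(bc_{\min})$. Letting $b\to\infty$ gives $V_m\le T$.

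**Policies for a known hypothesis.** Fix $m>m_0$ and an optimal solution of (2), with total mass $1/\Delta$. After normalization, a block has expected cost $\Delta V_m$, and the smallest expected divergence is $\Delta$. In particular, $\Delta\ge md_{\min}$. Lemma 2 thus provides block policies with expected divergences at least

$$\Delta-d_{\max}/\alpha\ge\Delta(1-m_0/m)\triangleq\Delta'.$$

Fix $\epsilon>0$. Let $\phi_i$ repeat the $i$th block policy $J=\lceil(1+\epsilon)L/\Delta'\rceil$ times, and put $n=Jm$. Under $p_i$ and from any state, the actions of $\phi_i$ have a product law $\nu_n$ that does not depend on $i$, with

$$\mathbb E_{\nu_n}[c(u^n)]=(1+\epsilon+o(1))\frac{V_mL}{1-m_0/m}.\tag{5}$$

The block increments of $S_{ij}$ are bounded and have conditional means at least $\Delta'$. By Azuma's inequality, uniformly in the initial state,

$$\mathbb P_i\Big\{\min_{j\ne i}S_{ij}\ge(1+\epsilon/2)L\Big\}\to1 .\tag{6}$$

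**Making the actions exactly silent.** The test proceeds in rounds, with an initial estimate as in [16] and repetition as in [17]. A round starting in state $x$ first plays $u_*$ for $\lceil\sqrt L\rceil$ steps and computes the maximum-likelihood estimate $\hat\theta$ from these steps. Since $d_{\min}>0$, Azuma's inequality shows that the matrix $E^x_{ji}\triangleq\mathbb P_{j,x}\{\hat\theta=i\}$ tends to the identity.

If Alice now ran $\phi_{\hat\theta}$, its actions would have law $\nu_n+e_j^x$ under $p_j$. Here $e_j^x$ is a signed measure with total mass zero and norm $o(1)$. Solve

$$\sum_iE^x_{ji}f_i^x=e_j^x\qquad\forall j .$$

The signed measures $f_i^x$ also have total mass zero and norm $o(1)$. Put $\bar f=\sum_{i,x}|f_i^x|$, and let $\zeta=o(1)$ be its mass.

With probability $1/(1+\zeta)$, Alice runs $\phi_{\hat\theta}$. Otherwise she plays a word drawn from the distribution $(\bar f-f^x_{\hat\theta})/\zeta$. For every $j$ and $x$, the law of these $n$ actions is exactly

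$$\frac{\nu_n+e_j^x+\bar f-\sum_iE^x_{ji}f_i^x}{1+\zeta}=\frac{\nu_n+\bar f}{1+\zeta}\triangleq\nu'.$$

**Making the stopping time exactly silent.** Compute $S_{ij}$ on these $n$ steps. The events $\mathcal C_i=\{\min_{j\ne i}S_{ij}\ge L+\log2\}$ are disjoint, and (6) gives

$$\beta\triangleq\max_{j,x}\mathbb P_{j,x}(\mathcal C_j^c)\to0 .$$

For $\nu'(w)>0$, put $H^{x,w}_{ji}=\mathbb P_{j,x}(\mathcal C_i\mid u^n=w)$. Call $w$ *good* if $H^{x,w}_{jj}\ge1-\sqrt\beta$ for all $j$ and $x$. By Markov's inequality, the other words have $\nu'$-probability at most $M|\mathcal Y|\sqrt\beta$.

For a good word, the absolute row sums of $I-H^{x,w}$ are at most $2\sqrt\beta$. Once $\sqrt\beta\le1/4$, the Neumann series gives

$$a^{x,w}\triangleq(1-2\sqrt\beta)(H^{x,w})^{-1}\mathbf 1\in[0,1]^M .$$

If $w$ is good and $\mathcal C_i$ occurs, Alice stops and decides $i$ with probability $a_i^{x,w}$. In all other cases she starts a new round.

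Given $w$, the stopping probability is $1-2\sqrt\beta$ if $w$ is good and zero otherwise, whatever $j$ and $x$ are. The pairs formed by the word and the stopping indicator are therefore i.i.d. across rounds, with a law that does not depend on $\theta$. The test is silent.

The expected number of rounds is $1+o(1)$. By (4), each round produces a given wrong decision with probability at most $\bar R/2$. Hence $\mathbb P_j\{\delta=i\}\le\bar R$ for $j\ne i$ and small $\bar R$. By Wald's identity, the expected cost is (5) up to $o(L)$. Letting $\epsilon\to0$ proves part a).

**Part b).** By part a), $T_{\rm sil}$ is approached by tests that never abstain, so the converse of [3] gives $T_{\rm sil}\ge T_i$.

For the upper bound, let $\omega_l$ solve (1) for hypothesis $l$, with mass $t_l$, and let $r$ be large. The stationary chain with state–action law $\omega_l/t_l$, run for $\lceil rt_l\rceil$ steps, is $p_l$-causal. Let $\nu^{(l)}$ be its action law.

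Concatenate $M$ segments of these lengths. Under hypothesis $i$, apply Lemma 2 in segment $i$, and play an independent word from $\nu^{(l)}$ in each segment $l\ne i$. The action law is $\bigotimes_l\nu^{(l)}$ for every $i$. Thus, for $m=\sum_l\lceil rt_l\rceil$,

$$V_m\le\frac{r\sum_lT_l+Mc_{\max}}{r-d_{\max}/\alpha},$$

and we let $r\to\infty$.

For sharpness, take memoryless binary observations, $\mathcal U=\Theta$, and $c\equiv1$. Let $p_j^u$ be Bernoulli$(1/2)$ if $j=u$ and Bernoulli$((j+1)s)$ otherwise. As $s\to0$, we have $d_{ij}(i)=\frac12\log(1/s)+O(1)$, while $d_{ij}(u)=O(1)$ for $u\ne i$. By (1) and (2), $T_i\sim2/\log(1/s)$ and $T_{\rm sil}\sim2M/\log(1/s)$. ∎

### B. Proof of Corollary 1

For a silent test with action law $\nu$,

$$P_e\ge\min(\pi_i,\pi_j)\sum_w\nu(w)\sum_z\min\{q_i^w(z),q_j^w(z)\},$$

where $q_i^w$ is the product law along the word $w$. Chernoff's theorem [18, Sec. 11.9] states that, for $r$ repetitions of one action $u$, the inner sum is $e^{-rc(u)+o(r)}$.

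Group the positions of $w$ by action and use $\min(ab,a'b')\ge\min(a,a')\min(b,b')$. For every $\eta>0$, the inner sum is then at least $K_\eta e^{-(1+\eta)c(w)}$, with $K_\eta>0$ independent of $w$. Jensen's inequality gives $-\log P_e\le(1+\eta)\mathbb E[c(u^\tau)]+O(1)$, and Theorem 1 completes the proof. ∎

### C. Proof of Theorem 2 (Undecidability)

A probabilistic automaton has a finite state set $\mathcal X$, an initial state $x_0$, rational stochastic matrices $Q_0,Q_1$, and a set of accepting states. Let $a(w)$ be its acceptance probability on the binary word $w$. It is undecidable whether $a(w)>1/2$ for some $w$. This result goes back to Nasu and Honda and to Condon and Lipton; see [19, Theorem 1].

Let $\chi(x)$ be $1$ on accepting states and $-1$ elsewhere. We use the actions $\{0,1,\#_0,\#_1\}$ and the observations

$$y=(x,s,\ell,b)\in\mathcal X\times\{\pm1\}\times\{0,1,\text{forced},\text{free}\}\times\{0,1\}.$$

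The *legal* actions at $y$ are $\ell$ if $\ell\in\{0,1\}$, $\#_b$ if $\ell$ is forced, and both $\#_0$ and $\#_1$ if $\ell$ is free. After action $u$, the next observation is generated as follows.

1. With probability $1/2$, the pair $(x',s')$ is drawn uniformly. Otherwise it equals $(x_0,+1)$ if $u$ is a $\#$, while $x'\sim Q_u(x,\cdot)$ and $s'=s$ if $u\in\{0,1\}$.
2. With $f=3/4+s'\chi(x')/8$, the label $\ell'$ is $0$, $1$, forced, or free with respective probabilities $1/3$, $1/3$, $f/3$, and $(1-f)/3$.
3. Independently, $b'=\theta$ with probability $2/3$ if $u$ was legal, and with probability $3/5$ otherwise.

The kernels are positive and rational. Both divergences equal $d_{\max}=\frac13\log2$ for legal actions and $\frac15\log\frac32<d_{\max}$ otherwise. Hence $T_0=T_1=1/d_{\max}$.

Suppose that only legal actions are played. After each transition, the class of the next action ($0$, $1$, or $\#$) is uniform and independent of the past and of $(x',s',b')$. Condition on an action history that ends with a $\#$ followed by a binary word $w$, and on the next action being a $\#$.

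With probability $2^{-|w|-1}$, none of the last $|w|+1$ transitions used the uniform draw, and then $s\chi(x)$ has mean $2a(w)-1$. Otherwise it has mean zero. The label is therefore forced with probability

$$f_w=\tfrac34+2^{-|w|-4}\big(2a(w)-1\big),$$

and, independently, $b=\theta$ with probability $2/3$.

If $a(w)\le1/2$ for all $w$, then $f_w\le3/4$. Under hypothesis $i$, respond to a free label by playing $\#_i$ with probability

$$\frac{1/2-2f_w/3}{1-f_w}\in[0,1].$$

This makes $\#_0$ and $\#_1$ equally likely given the past actions. Draw $y_0$ as if it followed a legal $\#$. The actions are then i.i.d. with law $(\frac13,\frac13,\frac16,\frac16)$ under both hypotheses. Thus $V_m=1/d_{\max}$ for all $m$, and $T_{\rm sil}=T_0$.

If $a(w)>1/2$ for some $w$, take $m=|w|+3$. A solution of (2) with value $1/d_{\max}$ must use only legal actions. Normalize it, and consider the event that $u_2$ is a $\#$, $(u_3,\dots,u_{m-1})=w$, and $u_m$ is a $\#$. This event has probability $3^{-(m-1)}$. Given this event, $u_m=\#_i$ has probability at least $2f_w/3>1/2$ under $\mu_i$, for both values of $i$. This contradicts the equality of the action marginals. Hence $T_{\rm sil}\ge V_m>T_0$. ∎

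### D. Proof of Theorem 3 (Exponentially Small Leakage)

We insert a filter between the observations and the policy. Its output has nearly a prescribed law whatever the true kernel is. When the true kernel is the prescribed one, it changes few observations. Fix a state $y_*$. The following lemma is proved in Appendix B.

*Lemma 3:* For every $\eta>0$, there is $\kappa_0>0$ such that the following holds for all large $n$. There is a training word of length at most $\eta n$ and, for each $\tilde p\in\mathcal K_\alpha$, a randomized causal filter that observes the training and then outputs $\tilde y_0=y_*,\tilde y_1,\dots,\tilde y_n$. For every initial state and every policy that sees only the filter output:

a) Under every true kernel $p\in\mathcal K_\alpha$, the law of $(\tilde y_0^n,u^n)$ is within $e^{-\kappa_0n}$, in total variation, of the law that the policy generates under $\tilde p$ from $y_*$.

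b) If $p=\tilde p$, then with probability tending to one, $\tilde y_k\ne y_k$ for at most $\eta n$ indices $k$.

Take $\phi_i$, $n$, and $\nu_n$ as in (5) and (6). Alice computes $\hat\theta$ from $\lceil\sqrt L\rceil$ uses of $u_*$ and plays the training word. She then runs $\phi_{\hat\theta}$ on the output of the filter with $\tilde p=p_{\hat\theta}$.

For every $p\in\mathcal K_\alpha$ and every value of $\hat\theta$, the last $n$ actions have a law within $e^{-\kappa_0n}$ of $\nu_n$. The earlier actions are fixed. Since $n$ grows linearly in $L$, we obtain $\Lambda\le2e^{-\kappa_0n}\le\bar R^\kappa$ for some $\kappa>0$.

Alice computes $S_{ij}$ from the *true* observations of the last $n$ steps. She decides $i$ if $\min_{j\ne i}S_{ij}\ge L$, and abstains if there is no such $i$. The risk constraints follow from (4).

Under $p_i$, part a) of the lemma shows that (6) holds for the filtered observations. Each altered observation affects two terms of $S_{ij}$. By part b), with probability tending to one, the true and filtered sums differ by at most $4\eta n\log(1/\alpha)$. This is below $\epsilon L/2$ for small $\eta$, so the family is reliable.

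The cost exceeds (5) by at most $c_{\max}\eta n+o(L)$. Choosing $m$ large and then $\epsilon$ and $\eta$ small proves achievability. The bound $T(\kappa)\ge T_{\rm sil}$ follows from Theorem 1a), since $\Lambda_0\le\Lambda$. ∎

### E. Proof of Theorem 4 (Zero Leakage)

Fix $i\ne j$. If $v$ is a nonconstant common eigenvector of the $p_i^u$, its eigenvalues satisfy $|\lambda_u|<1$ by the Perron–Frobenius theorem. Hence $v$ is annihilated by the stationary distribution of every convex combination of these matrices. By (E),

$$d_{ij}(\cdot,u)=\bar d_{ij}(u)\mathbf 1+\psi_u,\tag{7}$$

where the real vector $\psi_u$ is a linear combination of such eigenvectors.

**Upper bound.** Let $t$ solve (3), with mass $|t|$, and let $\zeta>0$. Play $n=\lceil(1+\zeta)|t|L\rceil$ independent actions with law $t/|t|$, and decide as in Section III-D. By the ergodic theorem, $S_{ij}/n$ converges under $p_i$ to a limit that is continuous in the model. By (7), this limit is at least $1/|t|$ at the given model. Thus $T_{\rm ol}\le(1+\zeta)\bar T$ in a neighborhood. The inequalities $T(\kappa)\le T(\infty)\le T_{\rm ol}$ hold by definition.

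**Lower bound.** Action probabilities are polynomials in the kernel, so secrecy constrains them even at matrices that are not stochastic.

For a word $w=u^k$, let $\phi(w\|y_0^{k-1})$ be the probability that the test, when fed $y_0^{k-1}$, takes at least $k$ actions and begins with $w$. For complex matrices $A=\{A_u\}$ and a vector $v$, define

$$Z_w(A,v)\triangleq\sum_{y_1,\dots,y_{k-1}}\phi(w\|y_0^{k-1})\Big(\prod_{l<k}A_{u_l}(y_{l-1},y_l)\Big)v(y_{k-1}).$$

For a kernel $p$, $Z_w(p,\mathbf 1)$ is the probability that $u^\tau$ begins with $w$. Let $\nu(w)$ be its value at one fixed kernel in $\mathcal K_\alpha$. The following lemma is proved in Appendix C.

*Lemma 4:* Suppose that $v$ is nonconstant and $A_uv=\lambda_uv$ for all $u$. There is $C_1\ge2$, depending only on $A$, $v$, and $\alpha$, such that every test and every $w\in\mathcal U^k$ satisfy

$$\Big|Z_w(A,v)-\nu(w)v(y_0)\prod_{l<k}\lambda_{u_l}\Big|\le C_1^k\Lambda .$$

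Regard $\sigma_i$ as a row vector, and set

$$A_u=p_i^u+\eta\,\psi_u\sigma_i ,$$

with $\eta>0$ small enough that all entries are positive. Then $A_u\mathbf 1=\mathbf 1+\eta\psi_u$. Every nonconstant common eigenvector $v$ of the $p_i^u$ keeps its eigenvalues under the $A_u$, because $\sigma_iv=0$.

For a positive kernel $p$, put

$$r_p(x,u)=\sum_yp^u(y|x)\log\frac{A_u(x,y)}{p^u(y|x)}.$$

This is continuous in $p$, and $r_{p_i}(x,u)=\eta\psi_u(x)+O(\eta^2)$. Fix $\zeta\in(0,1)$. By (7), we can choose $\eta$, and then a neighborhood, such that the divergences $d'_{ij}$ of every model $\{p'_l\}$ in that neighborhood satisfy

$$d'_{ij}(x,u)\le(1+\zeta)\bar d_{ij}(u)+r_{p'_i}(x,u)/\eta\qquad\forall x,u.\tag{8}$$

Consider a reliable family for such a model, with $\Lambda\le\bar R^\kappa$ and normalized cost $T\le\bar T$. Let $b=\bar T/(\zeta c_{\min})$, $\bar n=\lceil bL\rceil$, and $\tau'=\min(\tau,\bar n)$. Define

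$$X_k=\prod_{l\le k}\frac{A_{u_l}(y_{l-1},y_l)}{p_i'^{\,u_l}(y_l|y_{l-1})},\qquad X_0=1 .$$

With $\mathbb E'_i$ denoting expectation under $p'_i$,

$$\mathbb E'_i\big[1\{\tau\ge k\}(X_k-X_{k-1})\big]=\eta\sum_{w\in\mathcal U^k}Z_w(A,\psi_{u_k}).$$

Expand each $\psi_u$ in common eigenvectors and apply Lemma 4. Since $\sum_{w\in\mathcal U^k}\nu(w)\le1$, the right-hand side is at most

$$C_2\big(\lambda^{k-1}+(|\mathcal U|C_1)^k\Lambda\big),$$

where $\lambda<1$, $C_1$, and $C_2$ depend neither on the test nor on $\{p'_l\}$.

Take $\kappa\ge b\log(|\mathcal U|C_1)$. Summing over $k\le\bar n$ gives $\mathbb E'_i[X_{\tau'}]\le C_3$ for a constant $C_3$. By Jensen's inequality,

$$\mathbb E'_i\sum_{k\le\tau'}r_{p'_i}(y_{k-1},u_k)=\mathbb E'_i[\log X_{\tau'}]\le\log C_3 .$$

Combining this with (8) and Lemma 1, we obtain

$$(1+\zeta)\,\mathbb E'_i\sum_{k\le\tau'}\bar d_{ij}(u_k)\ge(1-\zeta-o(1))L .$$

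One neighborhood and one $\kappa$ serve all pairs $i\ne j$. The expected numbers of uses of an action up to time $\tau'$ differ between hypotheses by at most $\bar n\Lambda=o(1)$. Divide these numbers by $L$ and take a limit point. It has cost at most $T$, and it is feasible in (3) after multiplication by $(1+\zeta)/(1-\zeta)$. Hence $T\ge\bar T(1-\zeta)/(1+\zeta)$, and it remains to choose $\zeta$ small. ∎

## IV. Conclusion

In positive controlled Markov models, the absence of leakage through the action sequence can be enforced by design, at no more than $M$ times the worst-case unconstrained cost. With rare abstention, the protection extends to unmodeled kernels up to an exponentially small error. Under condition (E), removing that error removes the entire first-order benefit of feedback. We have not determined $T(\infty)$ for general models, nor $T(\kappa)$ between its two limits, and both questions remain open.

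## Appendix A
## Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* By the chain rule, the left-hand side is the relative entropy between the laws, under $i$ and $j$, of the private randomness and the history up to $\tau'$. Let $\mathcal E=\{\tau\le\bar n,\delta=i\}$. Markov's inequality gives $\mathbb P_i(\mathcal E)\ge1-T/(bc_{\min})-o(1)$, and the risk constraint gives $\mathbb P_j(\mathcal E)\le\bar R/\pi_j$. By data processing, the relative entropy is at least $\mathbb P_i(\mathcal E)\log(\pi_j/\bar R)-\log2$. ∎

*Proof of Lemma 2:* Alice maintains a simulated state. She draws $\hat y_0$ from the initial marginal of $\mu$ and chooses $u_k\sim\mu(\cdot|\hat y_0^{k-1},u^{k-1})$. If $\hat y_{k-1}=y_{k-1}$, she sets $\hat y_k=y_k$. Otherwise she draws $\hat y_k\sim p_i^{u_k}(\cdot|\hat y_{k-1})$ independently.

Under $p_i$, the simulated transition has the correct conditional law in both cases, so the simulated trajectory has law $\mu$. Distinct states merge with probability at least $\alpha$ at each step and then remain equal. The expected number of disagreements is thus at most $1/\alpha$, and each loses at most $d_{\max}$. ∎

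## Appendix B
## Proof of Lemma 3

*Proof:* We first suppose that the filter owns an infinite *stock* of independent random maps $\Phi:\mathcal Y\times\mathcal U\to\mathcal Y$, with independent entries $\Phi(x,u)\sim p^u(\cdot|x)$. The stock is independent of the initial state and of the randomness driving later transitions. We remove this assumption at the end. By conditioning on its private randomness, we may take the policy to be deterministic.

**The filter.** Order $\mathcal Y$. At step $k$, the filter produces $\xi_k\in[0,1]$ and outputs the $\xi_k$-quantile $\tilde y_k$ of $\tilde p^{u_k}(\cdot|\tilde y_{k-1})$.

Fix a large integer $h$ and put $B=h^4$. The filter alternates between waiting periods and *episodes* of $h$ steps, and it starts by waiting. For each $t\le h$, $x$, and $u$, it keeps a multiset of $B$ states, called a *bag*. The bags with index $t$ form *layer* $t$.

Episodes are arranged in groups of $hB$. At the start of each group, every layer is refilled from $B$ unused maps, with bag $(t,x,u)$ receiving their values at $(x,u)$. We call the resulting product law of the bags *fresh*.

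- *Waiting step.* Draw $\xi_k$ uniformly and independently. Take an unused map $\Phi$ and overwrite $\Phi(y_{k-1},u_k)$ with $y_k$. Raise a flag if $\Phi(x,u_k)=y_*$ for all $x$. If the flag is raised and $\tilde y_k=y_*$, begin an episode at the next step.
- *Step $t$ of an episode.* Add $y_k$ to bag $(t,y_{k-1},u_k)$. Let $N_<$ and $N_=$ count its elements that are smaller than and equal to $y_k$. With an independent $U$ uniform on $[0,1]$, set
$$\xi_k=\frac{N_<+UN_=}{B+1}.$$
Then delete an independently and uniformly chosen element of the bag.

Every episode starts with $y=\tilde y=y_*$.

**The output has exactly the prescribed law.** The *record* consists of the past values $\xi_k$ and the past flags. It determines the outputs, the next action, and the type of the next step. We condition throughout on everything preceding the latest refill. We show by induction that, given the record, the next $\xi_k$ is uniform and the bags are fresh at the start of every episode.

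Suppose that the bags are fresh at the start of an episode, where the true state is the constant $y_*$. At step $t$, condition also on the true states, the values $\xi$, and the updated layers from the first $t-1$ steps. None of these involves layer $t$, which is therefore still fresh.

The selected bag and the new observation thus form $B+1$ i.i.d. samples. Given their multiset, the new observation is a uniformly chosen element. Hence $\xi_k$ is uniform and independent of the multiset. Deleting a uniform element leaves $B$ i.i.d. samples, independent of $\xi_k$.

The pair formed by $\xi_k$ and the updated layer $t$ therefore has the same product law, uniform and fresh, for every value of the conditioning. It follows that the $h$ values $\xi_k$ and the $h$ updated layers are mutually independent. At the end of the episode, the bags are again fresh given the record.

The bags may now be correlated with the true state, and the waiting period removes this correlation. Given the whole past, including the bags and the true state, the overwritten map $\Phi(\cdot,u_k)$ has independent entries with laws $p^{u_k}(\cdot|x)$. The flag is thus raised with probability $\prod_xp^{u_k}(y_*|x)$, which depends only on the record. Waiting steps consequently do not change the conditional law of the bags. When the next episode begins, the true state is again $y_*$. This completes the induction.

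The $\xi_k$ are therefore i.i.d. uniform, and $(\tilde y_0^n,u^n)$ has exactly the law prescribed in part a).

**Few maps are used.** Put $n_h=\lceil n/h\rceil$. At most $n_h$ episodes are launched. Each waiting step launches one with conditional probability at least $\varrho=\alpha^{|\mathcal Y|+1}$. By the binomial Chernoff bound, there are at most $W=\lceil2n_h/\varrho\rceil$ waiting steps, except with probability $e^{-n_h/4}$. Outside this event, the number of maps used is at most

$$K\triangleq W+n_h+hB .$$

For large $n$, we have $K=O(n/h)$ with a constant independent of $h$.

**Few observations are changed.** Let $p=\tilde p$, and consider an episode step with $y_{k-1}=\tilde y_{k-1}$. Let $\hat F$ be the empirical distribution function of the $B+1$ samples, and let $F$ be their true distribution function. Then $y_k$ and $\tilde y_k$ are the $\xi_k$-quantiles of $\hat F$ and $F$. Since $\xi_k$ is independent of $\hat F$, they differ with conditional probability at most

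$$\sum_y\mathbb E|\hat F(y)-F(y)|\le|\mathcal Y|/\sqrt B .$$

Given everything preceding its group, an episode thus contains a disagreement with probability at most $|\mathcal Y|/h$. Apply Azuma's inequality to the groups, which have fixed size. With probability tending to one, at most $2|\mathcal Y|n_h/h$ episodes contain a disagreement. The total number of disagreements is then at most $1+W+2|\mathcal Y|n_h=O(n/h)$.

**Obtaining the stock.** The training word first repeats each action $\lceil2K/\alpha\rceil+1$ times. For $l\le K$, let $\Phi_l(x,u)$ be the state that follows the $l$th occurrence of $(x,u)$.

This part of the trajectory can be generated from an ideal stock, by reading the $l$th map at the $l$th occurrence of each pair. Each transition enters $x$ with conditional probability at least $\alpha$. Hence the first $K$ ideal maps are all recovered, except with probability $|\mathcal Y||\mathcal U|e^{-K/4}$.

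The training word ends with $K$ further uses of $u_*$. Given the ideal stock, the law of the final state is then within $(1-\alpha)^K$ of the stationary distribution of $p^{u_*}$. It can thus be coupled with a state independent of the stock.

Let the real filter act arbitrarily if its stock is incomplete or exhausted. The real and ideal systems can be coupled to agree except with probability

$$e^{-n_h/4}+|\mathcal Y||\mathcal U|e^{-K/4}+(1-\alpha)^K .$$

This is exponentially small in $n$, uniformly over $p\in\mathcal K_\alpha$. Finally, choose $h$ so that the training length and the bound on disagreements, both $O(n/h)$, are at most $\eta n$. ∎

## Appendix C
## Proof of Lemma 4

*Proof:* Parameterize arrays with unit row sums by omitting one entry from each row. The function $F(p)=Z_w(p,\mathbf 1)-\nu(w)$ is a polynomial of degree less than $k$ in these coordinates. Its modulus is at most $\Lambda$ on a fixed cube inside $\mathcal K_\alpha$.

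By Bernstein's lemma [20, Sec. 5.5], a complex polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $(2|z|+1)^k$ at every $z\in\mathbb C$. Apply this one coordinate at a time. For every compact set of complex arrays with unit row sums, we obtain a constant $C_0$ such that

$$|F(p)|\le C_0^k\Lambda\tag{9}$$

on that set.

Since $v$ is nonconstant, there is a row vector $g$ with $gv=1$ and $g\mathbf 1=0$. For $z\in\mathbb C$, put

$$v_z=v+z\mathbf 1,\qquad A_u(z)=A_u+\big((\lambda_u+z)v_z-A_uv_z\big)g .$$

Then $A_u(0)=A_u$ and $A_u(z)v_z=(\lambda_u+z)v_z$.

Fix a circle centered at zero whose radius exceeds all $|v(x)|$ and $|\lambda_u|$. For $z$ on this circle, the arrays

$$p_z^u(y|x)=\frac{A_u(z)(x,y)\,v_z(y)}{(\lambda_u+z)\,v_z(x)}$$

have unit row sums and form a compact set. Telescoping along each trajectory gives

$$Z_w(A(z),v_z)-\nu(w)v_z(y_0)\prod_{l<k}(\lambda_{u_l}+z)=F(p_z)\,v_z(y_0)\prod_{l<k}(\lambda_{u_l}+z).$$

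By (9), the right-hand side has modulus at most $C_1^k\Lambda$ on the circle, for a suitable $C_1\ge2$. The left-hand side is a polynomial in $z$, so the maximum modulus principle gives the same bound at $z=0$. ∎
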